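\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\done{\hspace*{\fill} \rule{1.8mm}{2.5mm}}

\begin{document}

\title{Equilibrium of a Non-neutral Advertisement Market: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the existence and uniqueness theorem of Altman, Legout and Xu for a market with one Internet service provider (ISP) and one content provider (CP) funded by advertisers. We show that an equilibrium investment is precisely the first point at which one decreasing function becomes nonpositive. This covers interior and boundary equilibria together and needs no differentiability. We assume a concave advertising revenue and a concave return on investment, at least one of them strictly concave, and a strictly concave ISP utility. For a nonnegative side payment there is then at most one equilibrium, and one exists if and only if an explicit condition for positive demand holds. The original proof also relies on these conditions, and examples show that the statement is false without them.
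\end{abstract}

\section{Introduction}

In a non-neutral Internet, an ISP may bill a CP for the traffic that it carries to end users. This \emph{side payment} affects the ISP's price and quality of service (QoS), as well as the CP's spending on contents. Before two levels of the side payment can be compared, one has to know that each of them determines a single market outcome.

Altman, Legout and Xu \cite{ALX} address this question for a CP that lives on advertising. Their Theorem 1 asserts that the two providers have a unique pair of mutually optimal strategies when the advertising revenue is concave in the demand. The proof intersects two monotone curves in the interior of the strategy sets, and then sets up new equations for a zero price and for a zero investment. The cap on the QoS is not treated, and solutions from different cases are not compared. With three constraints that may bind, completing this route means handling eight combinations.

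In this paper, we never ask which constraints bind. We write the ISP's optimal price and QoS as functions of the \emph{realized demand}, an idea borrowed from aggregative games \cite{Selten,SY,CH}. One maximum and one minimum absorb the ISP's constraints. The CP's condition then says that its investment is the least element of a certain set, and a set has at most one least element.

The printed theorem names only the concavity of the revenue. Its proof uses three more things: a strictly concave ISP utility, a strictly concave return on investment, and a positive equilibrium demand. We keep the first, weaken the second, and replace the third by a necessary and sufficient condition that we call \emph{viability}. Our contributions are as follows.

\begin{itemize}
\item Under the concavity assumptions (A1) and (A2) below, we prove that there is at most one equilibrium, and that it exists exactly in viable markets. The whole proof consists of Lemma \ref{lem:isp} and the argument for Theorem \ref{thm:main}. It uses no result of \cite{ALX} and no fixed point theorem.

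\item We show by examples that none of the three extra conditions can simply be deleted. The first can be dropped if the ISP is able to make a profit without any investment by the CP.

\item Under the same assumptions, the method recovers in a few lines the effects of the side payment found in \cite{ALX}, both for this model and for a CP that sells subscriptions.
\end{itemize}

Section \ref{sec:model} sets up the model. Section \ref{sec:ad} proves the theorem and examines its hypotheses. Section \ref{sec:sub} turns to subscriptions, Section \ref{sec:related} discusses earlier work, and Section \ref{sec:conclusion} concludes.

\section{Basic Model}
\label{sec:model}

We first recall the advertisement model of \cite{ALX}, and then define the equilibrium and list the assumptions.

\subsection{Revenue Models}

The ISP chooses a price $p^s\geq 0$ and a QoS level $q\in(0,q_{max}]$. The CP chooses an investment $c\geq 0$. The demand of end users is
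\begin{equation}
D = D_0(c)-\alpha p^s+\beta q, \label{eq:demand}
\end{equation}
where $\alpha,\beta>0$, and $D_0$ is nonnegative, continuous, concave and strictly increasing on $[0,\infty)$. A strategy is feasible only if it leaves $D\geq 0$.\footnote{We admit $c=0$, as the proof in \cite{ALX} does. If \eqref{eq:demand} is truncated at zero instead of being constrained, our uniqueness result still applies. Indeed, at zero demand the ISP would gain by halving $q$, so every equilibrium of that variant is one in the sense of Definition \ref{def:eq}. Our existence result concerns \eqref{eq:demand} as written.}

Bandwidth costs the ISP $p^r>0$ per unit. The CP pays $p^t$ per unit of demand, of which a fraction $\delta\in[0,1]$ is taxed away. With the abbreviation $m=(1-\delta)p^t-p^r$, the utilities are
\begin{eqnarray}
U_{isp} &=& (p^s+m)D-p^rq^2, \label{eq:uisp}\\
U_{cp} &=& R(D)-p^tD-c. \label{eq:ucp}
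\end{eqnarray}
Here $R(D)=D\,y(D)$ is the advertising revenue, and $y(D)$ is the price at which advertisers buy $D$ attentions. If they have a total budget $MB$ and their valuations have the distribution function $X$, this price solves $D\,y=MB(1-X(y))$. Apart from concavity, we use only $R(0)=0$ and $0\leq R\leq MB$.

For a concave function $f$, we write $f'$ for its \emph{right} derivative. It is nonincreasing and right-continuous, and its left limit $f'(x-)$ is the left derivative. The values $f'(0)$ and $f'(\infty)$ are understood as limits, and $1/\infty=0$.

The side payment is normally nonnegative. All that we require of it is $p^tD_0'(\infty)>-1$. This holds for every $p^t\geq 0$, and for every real $p^t$ when $D_0$ is logarithmic.

\subsection{Problem Formulation}

\begin{definition}\label{def:eq}
A feasible triple $(p^{s*},q^*,c^*)$ is an \emph{equilibrium} if $(p^{s*},q^*)$ maximizes $U_{isp}$ given $c^*$, and $c^*$ maximizes $U_{cp}$ given $(p^{s*},q^*)$.
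\end{definition}

This is the solution of problem \textbf{G2} in \cite{ALX}, where it is called a best response. We work with two assumptions.
\begin{itemize}
\item[(A1)] $4\alpha p^r>\beta^2$, that is, $U_{isp}$ is strictly concave in $(p^s,q)$.
\item[(A2)] $R$ is concave, and at least one of $R$ and $D_0$ is strictly concave.
\end{itemize}
The proof in \cite{ALX} uses (A1) when it solves for the ISP's response, and it takes $D_0$ to be strictly concave. It also dismisses the case in which the computed demand is negative. The next definition identifies the markets in which the demand is in fact positive.

\begin{definition}\label{def:viable}
The market is \emph{viable} if either $D_0(0)+\alpha m>0$, or there is $c_0\geq 0$ with
\[
D_0(c_0)+\alpha m=0 \quad\textrm{and}\quad R'(0)-p^t>1/D_0'(c_0).
\]
\end{definition}

In words, either the ISP can make a profit without any investment, or the first unit of traffic earns the CP more than it costs to attract.

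\section{Price, QoS and Investment in the Advertisement Model}
\label{sec:ad}

In this section, we prove the theorem and derive the effect of the side payment. We then test the hypotheses on concrete markets.

\subsection{Properties of the Equilibrium}

For $D\geq 0$, define
\begin{equation}
P(D)=\max\Big\{0,\ \frac{D}{\alpha}-m\Big\},\qquad
Q(D)=\min\Big\{q_{max},\ \frac{\beta(P(D)+m)}{2p^r}\Big\},\qquad
A(D)=D+\alpha P(D)-\beta Q(D). \label{eq:PQA}
\end{equation}
The function $A$ is continuous and piecewise linear, with slopes among $1$, $2$ and $2-\beta^2/(2\alpha p^r)$. Under (A1) these are all positive, so $A$ is an increasing bijection from $[0,\infty)$ onto $[A(0),\infty)$. Note that $A(0)=-\alpha m$ if $m\leq 0$, and $A(0)<0$ if $m>0$. Since $D_0\geq 0$, we have $D_0(c)>A(0)$ exactly on the set
\[
J=\{c\geq 0:\ D_0(c)+\alpha m>0\}.
\]
On $J$, the function $d(c)=A^{-1}(D_0(c))$ is positive, continuous and strictly increasing.

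\begin{lemma}\label{lem:isp}
Under (A1), the ISP has a best response to $c$ if and only if $c\in J$. That response is unique, equals $(P(d(c)),Q(d(c)))$, and generates the demand $d(c)$.
\end{lemma}

\noindent\textbf{Proof:} A strategy with $D=0$ is never optimal. The ISP can halve $q$ and lower its price to $(D_0(c)+\beta q/2)/\alpha$, which keeps $D=0$ and saves cost. By concavity, a strategy with $D>0$ is optimal if and only if
\begin{eqnarray*}
\partial U_{isp}/\partial p^s &=& D-\alpha(p^s+m)\ \leq\ 0, \quad\textrm{with equality if } p^s>0,\\
\partial U_{isp}/\partial q &=& \beta(p^s+m)-2p^rq\ \geq\ 0, \quad\textrm{with equality if } q<q_{max}.
\end{eqnarray*}
These conditions say that $p^s=P(D)$ and $q=Q(D)$. Such a pair lies in the strategy set, because $P(D)+m\geq D/\alpha>0$. By \eqref{eq:demand}, it generates the demand $D$ if and only if $A(D)=D_0(c)$. This equation has a positive solution exactly when $c\in J$, and the solution is $d(c)$. \done

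The CP's marginal gain from attracting one more unit of demand, evaluated at the ISP's response, is
\begin{equation}
h(c)=R'(d(c))-p^t-\frac{1}{D_0'(c)},\qquad c\in J. \label{eq:h}
\end{equation}
Since $d$ is continuous and strictly increasing, (A2) makes $h$ right-continuous and strictly decreasing.

\begin{theorem}\label{thm:main}
Under (A1) and (A2), the advertisement model has at most one equilibrium, and it has one if and only if the market is viable. The equilibrium is
\begin{equation}
c^*=\min\{c\in J:\ h(c)\leq 0\},\qquad p^{s*}=P(d(c^*)),\qquad q^*=Q(d(c^*)). \label{eq:solution}
\end{equation}
\end{theorem}

\noindent\textbf{Proof:} By Lemma \ref{lem:isp}, it suffices to find the $c\in J$ that are optimal for the CP against the ISP's response to $c$. Fix that response, and let the CP choose the potential demand $a$, at the convex cost $D_0^{-1}(a)$. Its utility
\[
R(a-\alpha p^s+\beta q)-p^t(a-\alpha p^s+\beta q)-D_0^{-1}(a)
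\]
is concave in $a$. At $a=D_0(c)$ the constraint $D\geq0$ is slack, the right derivative is $h(c)$, and the left derivative is $h(c-)$ if $c>0$. Hence $c$ is optimal if and only if
\begin{equation}
h(c)\leq 0, \quad\textrm{and}\quad h(c-)\geq 0 \ \textrm{ unless } c=0. \label{eq:cp}
\end{equation}
As $h$ is strictly decreasing, \eqref{eq:cp} says that $c$ is the least element of $Z=\{c\in J: h(c)\leq 0\}$. This proves uniqueness and \eqref{eq:solution}.

It remains to decide when $Z$ has a least element. We may assume $J\neq\emptyset$, since otherwise there is neither viability nor an equilibrium. Then $h(c)<0$ for large $c$. This is clear if $D_0'(\infty)=0$. If not, $d(c)\to\infty$, and $R'(D)\leq MB/D$ gives $\lim h\leq -p^t-1/D_0'(\infty)<0$. So $Z\neq\emptyset$, and by right-continuity $Z$ has a least element if and only if $\inf Z\in J$. This is automatic when $0\in J$. Otherwise $J=(c_0,\infty)$ with $D_0(c_0)=-\alpha m=A(0)$, and $\inf Z>c_0$ if and only if
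\[
h(c_0+)=R'(0)-p^t-1/D_0'(c_0)>0.
\]
These are the two alternatives of Definition \ref{def:viable}. \done

Theorem \ref{thm:main} has a plain reading: the CP invests up to the first point at which further traffic stops paying for itself. Formula \eqref{eq:solution} also extends Lemma 6 of \cite{ALX}, which concerns interior equilibria, to the boundary.

\begin{lemma}\label{lem:side}
Assume (A1) and (A2). Let the market be viable at two side payments $p^t_1<p^t_2$, with equilibrium investments $c_1^*$ and $c_2^*$. Then $c_2^*\leq c_1^*$. The inequality is strict if $c_1^*>0$ and both $R$ and $D_0$ are differentiable.
\end{lemma}

\noindent\textbf{Proof:} A larger $p^t$ does not decrease $m$. In \eqref{eq:PQA}, $P$ is nonincreasing in $m$, while $P+m=\max\{m,D/\alpha\}$ and $Q$ are nondecreasing. So $A$ is nonincreasing in $m$. It follows that $J_1\subseteq J_2$, and that $d_2\geq d_1$ and $h_2<h_1$ on $J_1$. Thus $h_2(c_1^*)<0$, which gives $c_2^*\leq c_1^*$. In the differentiable case $h_2$ is continuous, so it is also negative just to the left of $c_1^*>0$. \done

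Assumption (A1) is not needed under the first alternative of viability.

\begin{lemma}\label{lem:beta}
If (A2) holds and $D_0(0)+\alpha m>0$, there is exactly one equilibrium, whether or not (A1) holds.
\end{lemma}

\noindent\textbf{Proof:} Suppose $\beta^2\geq 4\alpha p^r$. Moving $(p^s,q)$ in the direction $(\beta/(2\alpha),1)$ raises the price and the demand, and changes $U_{isp}$ at the rate
\[
\frac{\beta(D_0(c)+\alpha m)+(\beta^2-4\alpha p^r)q}{2\alpha}>0.
\]
Hence the ISP's best responses are its maximizers on the edge $q=q_{max}$, where $U_{isp}$ is concave in $p^s$. Lemma \ref{lem:isp} therefore holds with $Q\equiv q_{max}$ and $J=[0,\infty)$, because $A$ now has slopes among $1$ and $2$, and $A(0)=\max\{0,-\alpha m\}-\beta q_{max}<D_0(0)$. The proof of Theorem \ref{thm:main} applies unchanged. \done

\subsection{Case Study}

The following markets show that concavity of $R$ alone implies neither existence nor uniqueness. Each counterexample violates just one of our three conditions. For valuations uniform on $[0,\overline{v}]$, we have $R(D)=MB\overline{v}D/(MB+\overline{v}D)$, which is strictly concave with $R'(0)=\overline{v}$.

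\noindent\textbf{Viability:} As in the experiments of \cite{ALX}, take $D_0(c)=K\log(1+c)$, $\alpha=10$, $\beta=0.5$ and uniform valuations on $[0,10]$. Let $p^r=1$ and $\delta=0$. Both (A1) and (A2) hold. The market is viable for all $p^t>1$, and for $0\leq p^t\leq 1$ it is viable if and only if
\[
(10-p^t)\,K\,e^{-10(1-p^t)/K}>1.
\]
So the values $K=10,20,30$ used there give a unique equilibrium for every $p^t\geq 0$. For $K=2$ and $p^t=0$ the left side is $20e^{-5}<1$, and no equilibrium exists. The case study in \cite{ALX} also remarks that the demand can collapse to zero.

\noindent\textbf{Concavity of the ISP's Utility:} Let $\alpha=p^r=1$, $\beta=q_{max}=2$, $p^t=0$ and $D_0(c)=1+\log(1+c)$. Take uniform valuations with $MB=\overline{v}=2$, so that $R(D)=2D/(1+D)$. The market is viable and satisfies (A2), but $\beta^2=4\alpha p^r$. At $c=0$ we have $U_{isp}=-(p^s-1-q)^2$. Every pair $(1+q,q)$ is thus optimal for the ISP, and it generates $D=q$. For $q\geq 1$ we have $R'(q)<1=1/D_0'(0)$, so $c=0$ is optimal for the CP. Hence $(1+q,q,0)$ is an equilibrium for every $q\in[1,2]$.

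\noindent\textbf{Strictness in (A2):} Assume (A1), and let $p^t=0$, $D_0(c)=c$, $MB=9/2$ and
\[
R(D)=\begin{cases} 2D-D^2/2, & 0\leq D\leq 1,\\ D+1/2, & 1\leq D\leq 2,\\ 9/2-4/D, & D\geq 2.\end{cases}
\]
This revenue is concave and continuously differentiable. It arises in the model: $y=R/D$ falls from $2$ to $0$ with a negative derivative, so $X(y(D))=1-R(D)/MB$ defines a valuation distribution with a density. The market is viable since $R'(0)=2$. However, $h$ is continuous and vanishes on $[A(1),A(2)]$. The derivation of \eqref{eq:cp} did not use strictness, so every $c$ in this interval gives an equilibrium.

\section{Price Competition in the Subscription Model}
\label{sec:sub}

The functions in \eqref{eq:PQA} also shorten the analysis of the other model in \cite{ALX}. There, the CP charges users a price $p^c\geq 0$ and earns $(p^c-p^t)D$. The ISP's utility is still \eqref{eq:uisp}, and the demand is $D=\max\{0,D_0-\alpha(p^s+\rho p^c)+\beta q\}$ with constants $D_0,\rho>0$. The next statement gives the uniqueness and the QoS comparison of their Lemma 4.

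\begin{lemma}\label{lem:sub}
Under (A1), the subscription model has at most one Nash equilibrium. If it has one with $p^{s*}>0$, $p^{c*}>0$ and $q^*<q_{max}$, then
\begin{equation}
q^*=\frac{\beta\big(D_0-\alpha p^r+\alpha p^t(1-\rho-\delta)\big)}{6\alpha p^r-\beta^2}. \label{eq:qsub}
\end{equation}
Among such equilibria, the QoS rises with $p^t$ if $\rho+\delta<1$, falls if $\rho+\delta>1$, and is constant if $\rho+\delta=1$.
\end{lemma}

\noindent\textbf{Proof:} At an equilibrium $D>0$, or else the ISP would gain by halving $q$. The first order conditions give $p^s=P(D)$, $q=Q(D)$ and $\alpha\rho p^c=\max\{0,D+\alpha\rho p^t\}$. Hence
\[
A(D)+\max\{0,D+\alpha\rho p^t\}=D_0 .
\]
The left side is strictly increasing, so $D$ and all the strategies are determined. In the interior, this equation reads $(3-\beta^2/(2\alpha p^r))D=D_0+\alpha m-\alpha\rho p^t$, and $q=\beta D/(2\alpha p^r)$ yields \eqref{eq:qsub}. \done

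\section{Related Work}
\label{sec:related}

The closest work is \cite{ALX}, to which the two models, the uniqueness statements and formula \eqref{eq:qsub} are due. Its interior argument already contains the economic reason for uniqueness: more investment raises the demand that the ISP selects, while more demand lowers the return on investment. We know of no different proof of its theorem. What we add is one argument valid on the whole strategy set, including the global optimality of the CP's choice, and the exact condition for existence.

Expressing each action through an aggregate, and then solving a scalar equation, is a classical technique of oligopoly theory. It goes back to Selten \cite{Selten} and to Szidarovszky and Yakowitz \cite{SY}. Cornes and Hartley \cite{CH} develop it for games with scalar strategies and payoffs that need not be differentiable. Our $P$ and $Q$ play the role of their replacement functions. We take the idea from these papers, but invoke none of their theorems.

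On the economic side, Musacchio, Schwartz and Walrand \cite{MSW} compare one-sided and two-sided pricing when both ISPs and CPs invest. Altman, Hanawal and Sundaresan \cite{AHS} study the regulation of side payments, and they too separate equilibria with positive demand from degenerate outcomes. Further game theoretic models of network neutrality are surveyed in \cite{survey}.

\section{Conclusion}
\label{sec:conclusion}

We have reduced the advertisement model of \cite{ALX} to the sign change of one decreasing function. Under (A1) and (A2), this gives uniqueness, existence in exactly the viable markets, and the effect of the side payment on investment, with no enumeration of boundary cases. The argument relies on having a single ISP and a single CP facing a linear demand. Markets with several competing providers are not covered.

\end{document}
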